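# A Short Proof of the Regret Rates for Convex Games in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the minimax regret rates for linear and convex-Lipschitz games on the unit ball of a Banach space. The 2009 report of Sridharan and Tewari states these rates in terms of the Rademacher type of the dual. In that form the upper bound is false in general, and we give a counterexample. We prove the theorem for martingale type, the notion used in the conference version of the report. The upper bound follows by adding two convexity inequalities, with no minimax theorem, symmetrization or renorming. The lower bound holds with constant one, at every horizon, in every space of dimension at least two. It implies the report's lower bound and does not use the Maurey–Pisier theorem.

## 1 Introduction

In online convex optimization [3], a player repeatedly chooses a point in a convex set and an adversary replies with a convex loss. Suppose the set is the unit ball of a Banach space $\mathfrak B$ and the losses are 1-Lipschitz. The best regret $V_T$ that the player can guarantee over $T$ rounds then depends only on the geometry of $\mathfrak B$. The main result of Sridharan and Tewari's report [1, Theorem 3] asserts that linear and convex losses give the same value, and that

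$$T^{1/p^\star}\le V_T\le C_p\,T^{1/p}\qquad\text{whenever $\mathfrak B^\star$ has Rademacher type $p$}. \tag{1}$$

Here $p^\star$ is the supremum of these types.

Statement (1) cannot be proved in this generality. Its upper bound fails in some infinite-dimensional spaces, and its lower bound fails on the real line (Section 5). The right notion is martingale type, or M-type, which Sridharan and Tewari themselves adopted in [2]. We prove that, in dimension at least two,

$$T^{1/p^\star}\le T^{1/p^\star_M}\le V_T\le C_p\,T^{1/p}\qquad\text{whenever $\mathfrak B^\star$ has M-type $p$},$$

where $p^\star_M$ is the supremum of the M-types. This gives all of (1), including the endpoint, whenever every type of $\mathfrak B^\star$ is also an M-type.

The upper bound has two established proofs. One combines the minimax theorem with sequential symmetrization [2, 5], and Rakhlin, Shamir and Sridharan [6] recast it as a potential argument. The other builds a uniformly convex function by Pisier's method [7] and analyzes Mirror Descent with it [2, 8]; see also [9, 10]. Our proof is closest to [6]. We use their potential and, as is customary for potential methods [11], play a negative subgradient. The simplification is that convexity alone shows this move to be good enough, with the same constant as in [6].

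For the lower bound, the report relies on the Maurey–Pisier theorem [12], which finds almost isometric copies of $\ell_{p^\star}^T$ in an infinite-dimensional $\mathfrak B^\star$. For M-type, Srebro, Sridharan and Tewari [8] extend an argument of Pisier to exclude $V_T=O(T^{1/r})$ for $r>p_M^\star$. That conclusion does not bound $V_T$ at a given horizon. We reach every horizon through the inequality $\mathcal R_{nN}\le V_n\mathcal R_N+n\sqrt N$ for the sequential Rademacher complexity $\mathcal R$. We do not know an earlier source for this inequality or for the bound $V_T\ge T^{1/p^\star_M}$.

Several ingredients are borrowed. Cutting a martingale into blocks, sorting its increments by size, and taking penalized suprema over martingales all go back to Pisier [7]. Rakhlin and Sridharan [13] develop the passage from pathwise inequalities to martingale deviation bounds. Our treatment of the case $p^\star_M=2$ iterates an area comparison due to Nordlander [14].

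Section 2 fixes notation. Section 3 analyzes the player's strategy, and Section 4 proves the main theorem. Section 5 gives the counterexamples, and Section 6 closes with some remarks. Two supporting lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Regret and Minimax Value

Let $\mathfrak B\neq\{0\}$ be a real Banach space with closed unit ball $U(\mathfrak B)$. We write $\|\cdot\|$ for the norms of both $\mathfrak B$ and $\mathfrak B^\star$, and $\langle x,w\rangle$ for the value of $x\in\mathfrak B^\star$ at $w\in\mathfrak B$. A strategy chooses $w_t\in U(\mathfrak B)$ as a function of the earlier losses $\ell_1,\dots,\ell_{t-1}$.

**Definition 1.** *The minimax value for a class $\mathcal F$ of losses is*

$$V_T(\mathcal F):=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T\in\mathcal F}\left[\sum_{t=1}^T\ell_t(w_t)-\inf_{w\in U(\mathfrak B)}\sum_{t=1}^T\ell_t(w)\right].$$

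Let $\mathrm{cvx}$ be the class of convex 1-Lipschitz functions on $U(\mathfrak B)$, and let $\mathrm{lin}=U(\mathfrak B^\star)$. The two classes have the same value, by the usual linearization [3, 4]. Indeed, each $\ell\in\mathrm{cvx}$ has the convex 1-Lipschitz extension $v\mapsto\inf_{w\in U(\mathfrak B)}(\ell(w)+\|v-w\|)$ to $\mathfrak B$. By Hahn–Banach there is therefore an $x_t\in U(\mathfrak B^\star)$ with $\ell_t(w_t)-\ell_t(w)\le\langle x_t,w_t-w\rangle$ for all $w\in U(\mathfrak B)$. Passing these $x_t$ to a strategy for the linear game gives $V_T(\mathrm{cvx})\le V_T(\mathrm{lin})$. The reverse inequality holds because $\mathrm{lin}\subseteq\mathrm{cvx}$.

We call the common value $V_T$. Against linear losses the regret is

$$\sum_{t=1}^T\langle x_t,w_t\rangle+\Big\|\sum_{t=1}^Tx_t\Big\|. \tag{2}$$

### 2.2 Type and M-type

Throughout, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs. For $p\in[1,2]$, the space $\mathfrak B^\star$ has *M-type $p$* with constant $C$ if

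$$\mathbb E\Big\|\sum_{t=1}^Td_t\Big\|\le C\Big(\sum_{t=1}^T\mathbb E\|d_t\|^p\Big)^{1/p} \tag{3}$$

for every $T$ and every $\mathfrak B^\star$-valued martingale difference sequence. This is definition (6) of [1] with the missing expectation on the right supplied, as in [13].

The space has *type $p$* if (3) holds for the sequences $d_t=\epsilon_ty_t$ with nonrandom $y_t$. We write $p^\star$ and $p^\star_M$ for the suprema of the types and of the M-types of $\mathfrak B^\star$. Then $1\le p^\star_M\le p^\star\le2$.

### 2.3 Trees and Potentials

A *tree* of depth $n$ is a sequence $y_1,\dots,y_n$ in which $y_t$ is a $\mathfrak B^\star$-valued function of $\epsilon_1,\dots,\epsilon_{t-1}$. It is a *unit tree* if $\|y_t\|\le1$ always. Following [5, 6], put

$$\Phi_n(s):=\sup_{\text{unit trees}}\mathbb E\Big\|s+\sum_{t=1}^n\epsilon_ty_t\Big\|,\qquad \mathcal R_n:=\Phi_n(0).$$

Each $\Phi_n$ is even, convex and 1-Lipschitz. Appending a zero step to a tree shows that $\Phi_n\le\Phi_{n+1}$, so $1=\mathcal R_1\le\mathcal R_2\le\cdots$. A tree consists of a root and two freely chosen subtrees, and hence

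$$\Phi_0(s)=\|s\|,\qquad 2\Phi_{n+1}(s)=\sup_{\|x\|\le1}\big[\Phi_n(s+x)+\Phi_n(s-x)\big]. \tag{4}$$

By induction on (4), $\Phi_n$ is a supremum of affine functions $s\mapsto b-\langle s,w\rangle$ with $w\in U(\mathfrak B)$. Given $s$ and $\delta>0$, choose one that comes within $\delta$ of $\Phi_n$ at $s$. Its vector $w$ satisfies

$$\Phi_n(s)+\langle x,w\rangle\le\Phi_n(s-x)+\delta\qquad\text{for all }x\in\mathfrak B^\star. \tag{5}$$

## 3 Strategy for the Player

The player applies (5) at half the sum of the past losses.

> **Algorithm 1** (Parameters: horizon $T$, tolerance $\delta>0$)
>
> Set $s_0=0$. For $t=1,\dots,T$:
>
> 1. Play $w_t\in U(\mathfrak B)$ satisfying (5) with $n=T-t$ and $s=s_{t-1}$.
> 2. Receive $x_t$ and set $s_t=s_{t-1}+x_t/2$.

This gives a direct proof of the following known estimate [2, 5].

**Theorem 2.** *Algorithm 1 has regret at most $2\mathcal R_T+T\delta$, and $\mathcal R_T\le V_T\le2\mathcal R_T$.*

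*Proof.* Write $f=\Phi_{T-t}$ and $s=s_{t-1}$. The point $s_t$ is the midpoint of $s$ and $s+x_t$. Convexity and (5) give

$$2f(s_t)\le f(s+x_t)+f(s),\qquad\quad \langle x_t,w_t\rangle\le f(s-x_t)-f(s)+\delta.$$

Add these inequalities and apply (4):

$$\langle x_t,w_t\rangle+2\Phi_{T-t}(s_t)\le2\Phi_{T-t+1}(s_{t-1})+\delta.$$

Since $2\Phi_0(s_T)=\|\sum_tx_t\|$, summing over $t$ bounds the regret (2) by $2\mathcal R_T+T\delta$. Letting $\delta\to0$ gives $V_T\le2\mathcal R_T$.

For the lower bound, let the adversary play $x_t=\epsilon_ty_t$ along a unit tree. Every strategy then has expected regret $\mathbb E\|\sum_t\epsilon_ty_t\|$. □

## 4 Convex-Lipschitz and Linear Games

**Theorem 3.** *Let $\dim\mathfrak B\ge2$, and let $\mathfrak B^\star$ have M-type $p$ with constant $C$. Then, for every $T\ge1$,*

$$T^{1/p^\star}\le T^{1/p^\star_M}\le V_T(\mathrm{lin})=V_T(\mathrm{cvx})\le2C\,T^{1/p}.$$

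*In particular, this applies to every $p\in[1,p^\star_M)$, and to $p=p^\star_M$ when the supremum is attained.*

The upper bound is immediate from Theorem 2. The lower bound rests on three lemmas. The first runs a strategy against a martingale.

**Lemma 4.** *Let $d_1,\dots,d_T$ be a $\mathfrak B^\star$-valued martingale difference sequence on a finite probability space, and let $\nu$ be its number of nonzero terms. For every $a>0$ and every integer $m\ge1$,*

$$\mathbb E\Big\|\sum_td_t\Big\|\le aV_m\,\mathbb E\lceil\nu/m\rceil+2\sum_t\mathbb E(\|d_t\|-a)_+.$$

*Proof.* Fix an $m$-round strategy with regret at most $V_m+\delta$. Padding with zeros shows that this bound also holds on shorter sequences. Put $x_t=d_t/\max(a,\|d_t\|)$. Feed the nonzero $x_t$ to the strategy in order, restarting it after every $m$ of them. Let $w_t$ be its pending move just before $x_t$ is revealed. Summing over the runs and using the triangle inequality,

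$$\sum_t\langle ax_t,w_t\rangle+\Big\|\sum_tax_t\Big\|\le a(V_m+\delta)\lceil\nu/m\rceil.$$

Replacing each $ax_t$ by $d_t$ raises the left side by at most $2\sum_t(\|d_t\|-a)_+$. Since $w_t$ depends only on $d_1,\dots,d_{t-1}$, we have $\mathbb E\langle d_t,w_t\rangle=0$. Take expectations and let $\delta\to0$. □

The second lemma shows that the value at one horizon controls the growth of $\mathcal R$.

**Lemma 5.** *For all $n,N\ge1$, we have $\mathcal R_{nN}\le V_n\mathcal R_N+n\sqrt N$.*

*Proof.* Take a unit tree of depth $N$ and put $S_t=\sum_{i\le t}\epsilon_iy_i$. By (4),

$$\Phi_{N-t}(S_t)\le\Phi_{N-t+1}(S_{t-1})+\epsilon_tc_t,\qquad c_t:=\frac{\Phi_{N-t}(S_{t-1}+y_t)-\Phi_{N-t}(S_{t-1}-y_t)}2.$$

Summing gives $\|S_N\|\le\mathcal R_N+M$, where $M=\sum_t\epsilon_tc_t$. Each $c_t$ lies in $[-1,1]$ and depends only on the signs before time $t$. Hence $\mathbb EM=0$ and $\mathbb EM^2\le N$, so

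$$\mathbb E(\|S_N\|-\mathcal R_N)_+\le\mathbb EM_+=\tfrac12\mathbb E|M|\le\tfrac12\sqrt N. \tag{6}$$

Now take a unit tree of depth $nN$ and cut $\sum_t\epsilon_ty_t$ into $n$ consecutive blocks of length $N$. The block sums form a martingale difference sequence. Each satisfies (6) conditionally on the earlier signs. Apply Lemma 4 to them with $a=\mathcal R_N$ and $m=n$. □

The third lemma is a first-moment form of a known implication [7, 8].

**Lemma 6.** *Suppose that $V_m\le Km^\alpha$ for all $m\ge1$, where $\alpha>0$. Then $\mathfrak B^\star$ has M-type $p$ for every $p\in[1,2]$ with $\alpha p<1$.*

*Proof.* By Lemma 9 in the appendix, it suffices to bound $\mathbb E\|\sum_t\epsilon_ty_t\|$ uniformly over all trees with $\sum_t\mathbb E\|y_t\|^p\le1$. The terms with $\|y_t\|>1$ contribute at most 1, by the triangle inequality.

For $k\ge0$, keep the terms with $2^{-k-1}<\|y_t\|\le2^{-k}$ and replace the others by zero. This gives another tree. Its number $\nu_k$ of nonzero terms satisfies $\mathbb E\nu_k\le m_k:=\lceil2^{(k+1)p}\rceil$, so $\mathbb E\lceil\nu_k/m_k\rceil\le2$. Apply Lemma 4 with $a=2^{-k}$ and $m=m_k$, and sum over $k$:

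$$\mathbb E\Big\|\sum_t\epsilon_ty_t\Big\|\le1+2K\sum_{k\ge0}2^{-k}m_k^\alpha.$$

The series converges because $\alpha p<1$. □

*Proof of Theorem 3.* The two values were shown to be equal in Section 2.1. Applying (3) to unit trees gives $\mathcal R_T\le CT^{1/p}$, so Theorem 2 yields the upper bound.

It remains to prove $V_T\ge T^{1/p^\star_M}$. If $p^\star_M=2$, then Theorem 2 and Lemma 10 in the appendix give $V_T\ge\mathcal R_T\ge\sqrt T$.

Let $p^\star_M<2$, and suppose that $V_n<n^{1/p^\star_M}$ for some $n$. Then $n\ge2$, since $V_1\ge\mathcal R_1=1$. Choose $\alpha\in(1/2,1/p^\star_M)$ with $V_n\le n^\alpha$. By Lemma 5, the numbers $b_k=\mathcal R_{n^k}/n^{k\alpha}$ satisfy

$$b_{k+1}\le b_k+n^{1-\alpha}\,n^{-k(\alpha-1/2)}.$$

They are therefore bounded by some $b<\infty$. Given $m\ge1$, choose $k$ with $m\le n^k<nm$. Then

$$V_m\le2\mathcal R_m\le2\mathcal R_{n^k}\le2b\,n^\alpha m^\alpha.$$

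By Lemma 6, $\mathfrak B^\star$ has M-type $r$ for every $r\in(p^\star_M,1/\alpha)$. This contradicts the definition of $p^\star_M$. □

We can now say which parts of the original statement hold.

**Corollary 7.** *Let $\dim\mathfrak B\ge2$.*

1. *The lower bound in (1) always holds.*
2. *The upper bound in (1) holds for all $p\in[1,p^\star)$ if and only if $p^\star=p^\star_M$.*
3. *If every type of $\mathfrak B^\star$ is an M-type, then all of (1) holds, including the endpoint.*

*Proof.* If $V_T=O(T^{1/p})$, the lower bound in Theorem 3 forces $p\le p^\star_M$. This proves the "only if" in part 2. The other assertions are special cases of Theorem 3. □

The preliminaries of [1] assume that the player's set is compact, although the proof of (1) there explicitly treats infinite-dimensional balls. Read literally, that assumption makes $\mathfrak B$ finite-dimensional. Then $\mathfrak B^\star$ is isomorphic to a Euclidean space and has M-type 2, so part 3 covers this reading as well.

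## 5 Counterexamples

The restriction on the dimension is necessary. On $\mathfrak B=\mathbb R$, play $w_1=0$ and $w_2=-x_1$. The regret is $|x_1+x_2|-x_1x_2$. This is at most 1, because $(1-x_1)(1-x_2)$ and $(1+x_1)(1+x_2)$ are nonnegative. Thus $V_2\le1<\sqrt2$.

To show that type cannot replace M-type, we use two theorems of James. Neither is used in the proof of Theorem 3.

**Theorem (James [15, 16]).** *(a) There is a nonreflexive Banach space of type 2.*

*(b) If $Z$ is a nonreflexive Banach space and $0<\theta<1$, there are sequences $v_i\in U(Z)$ and $f_j\in U(Z^\star)$ with $f_j(v_i)=\theta$ for $j\le i$ and $f_j(v_i)=0$ for $j>i$.*

**Proposition 8.** *There is a separable Banach space $\mathfrak B$ such that $\mathfrak B^\star$ has type 2 and $V_T=T$ for every $T$.*

*Proof.* Let $Y$ be the space in (a). Apply (b) to $Z=Y^\star$ with $\theta=1/2$, and let $\mathfrak B$ be the closed span of the $v_i$. Type 2 passes from $Y$ to $Y^{\star\star}$, by Goldstine's theorem and the weak-star lower semicontinuity of the norm. It then passes to the quotient $\mathfrak B^\star$ of $Y^{\star\star}$, by lifting each vector to one of almost the same norm.

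Draw $i$ uniformly from $\{1,\dots,2^T\}$ and locate it by bisection. The $t$-th question has the form "is $j_t\le i$?". Set $\epsilon_t=1$ if the answer is yes, and $\epsilon_t=-1$ otherwise. These signs are independent and uniform, and $j_t$ depends only on the earlier ones. So $y_t=f_{j_t}|_{\mathfrak B}$ is a unit tree, and

$$V_T\ge\mathcal R_T\ge\mathbb E\sum_t\epsilon_tf_{j_t}(v_i)=\frac12\sum_t\mathbb P(\epsilon_t=1)=\frac T4.$$

This already contradicts (1). It also forces $p^\star_M=1$, so Theorem 3 gives $V_T\ge T$. Always playing 0 gives $V_T\le T$. □

The error in [1] lies in the proof of its Lemma 14. There, the expectation over the last loss and its tangent copy is replaced by a supremum placed outside the expectation over the earlier rounds. This is invalid when the last loss depends on those rounds, as it does in the bisection above.

## 6 Discussion

The upper bound uses only the recursion (4) and the fact that $\Phi_n$ is a supremum of affine functions with slopes in the player's ball. No compactness or reflexivity is needed. Algorithm 1 is deterministic, but we make no claim that its potential can be computed efficiently.

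The area argument in Lemma 10 serves only to obtain the constant one when $p^\star_M=2$. For the order of growth, it can be replaced by the scalar estimate $\mathcal R_T\ge\mathbb E|\sum_t\epsilon_t|\ge\sqrt{T/3}$. The constant one cannot be improved, since $V_T=\sqrt T$ in Euclidean spaces of dimension at least three [4].

## Appendix

The fact that M-type can be tested on trees is due to Pisier [7]. The midpoint step of Theorem 2 proves the version we need.

**Lemma 9.** *Suppose that $\mathbb E\|\sum_t\epsilon_ty_t\|\le A$ for every tree with $\sum_t\mathbb E\|y_t\|^p\le1$. Then $\mathfrak B^\star$ has M-type $p$ with constant $4A$.*

*Proof.* Taking the supremum over all trees of depth $n$, define

$$G_n(s):=\sup\ \mathbb E\Big[\Big\|s+\sum_{t=1}^n\epsilon_ty_t\Big\|-A\sum_{t=1}^n\|y_t\|^p\Big].$$

By homogeneity, $G_n(0)\le A\sup_{b\ge0}(b-b^p)\le A$. So $G_n$ is finite, convex and 1-Lipschitz. As in (4), we have $G_0=\|\cdot\|$ and

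$$G_n(s+x)+G_n(s-x)\le2G_{n+1}(s)+2A\|x\|^p.$$

Take martingale differences with $\sum_{t=1}^T\mathbb E\|d_t\|^p=1$. Put $s_t=(d_1+\dots+d_t)/2$ and $f=G_{T-t}$. Convexity gives $2f(s_t)\le f(s_{t-1}+d_t)+f(s_{t-1})$. The conditional Jensen inequality gives $\mathbb Ef(s_{t-1})\le\mathbb Ef(s_{t-1}-d_t)$. Therefore

$$2\,\mathbb EG_{T-t}(s_t)\le2\,\mathbb EG_{T-t+1}(s_{t-1})+2A\,\mathbb E\|d_t\|^p.$$

Summing over $t$ gives $\mathbb E\|\sum_td_t\|\le2G_T(0)+2A\le4A$. Scaling yields (3). □

The last lemma uses the change of variables formula for a Lipschitz map $P$ between planar sets [17, Section 3.3]: for measurable $\Omega$,

$$\int_\Omega|\det DP|=\int_{\mathbb R^2}\#\big(\Omega\cap P^{-1}(z)\big)\,dz. \tag{7}$$

**Lemma 10.** *If $\dim\mathfrak B\ge2$, then $\mathcal R_T\ge\sqrt T$.*

*Proof.* Fix a two-dimensional subspace $E\subseteq\mathfrak B^\star$ with unit ball $D$. Identify $E$ with $\mathbb R^2$ and write $|\cdot|$ for area. Let $r>\mathcal R_T$ and put

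$$K_n=\{s\in E:\Phi_n(s)\le r\},\qquad0\le n\le T.$$

These are symmetric convex bodies with $rD=K_0\supseteq\dots\supseteq K_T$. Since $\Phi_n(0)<r$, the boundary of $K_n$ is the set where $\Phi_n=r$. We will show that

$$|K_n|-|K_{n+1}|\ge|D|\qquad(0\le n<T). \tag{8}$$

Summing (8) gives $r^2|D|\ge T|D|$, and the lemma follows as $r\downarrow\mathcal R_T$.

Write $K=K_n$. For $y\in D$, evenness and (4) give $\Phi_n(y)\le\Phi_{n+1}(0)<r$. Hence $D\subseteq K$. Parametrize $\partial K$ by arc length, $\gamma:[0,L)\to\partial K$, and define

$$P_\pm(u,v)=\tfrac12\big(\gamma(u)\pm\gamma(v)\big)\in K.$$

The two maps have the same absolute Jacobian $J=\frac14|\det(\gamma'(u),\gamma'(v))|$ almost everywhere.

Almost every $z\in K$ has exactly two preimages under each map. Indeed, since $K=-K$, the preimages under either map correspond to ordered pairs of boundary points with difference $2z$. Let $z\ne0$ be an interior point that is parallel to none of the countably many maximal segments of $\partial K$. The length of a chord parallel to $z$ is a continuous concave function of its offset. It vanishes at both ends, and at the center it exceeds the length of $2z$. So it equals that length exactly twice.

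Let $\Omega=P_-^{-1}(D)$. Applying (7) to both maps gives

$$2|D|=\int_\Omega J\le2\,|P_+(\Omega)|.$$

For each $z\in P_+(\Omega)$ there is a $y\in D$ with $z+y$ and $z-y$ both on $\partial K$. By (4), $\Phi_{n+1}(z)\ge r$. Thus $P_+(\Omega)\subseteq K_n\setminus\operatorname{int}K_{n+1}$, which proves (8). □
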